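# The Sharp Convergence Rate of Optimal Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information $\mathcal{SI}^*$ (Fayad and Ibrahim, 2023) averages the information in one-dimensional projections over the best sufficiently diverse distribution of directions. The error bound stated for it decays as $m^{-1/2}$ in the number of slices $m$. We show that the true rate is $m^{-d/(d-1)}$, where $d$ is the larger of the two dimensions. The upper bound is multiplicative, needs no assumption on the data, and is $O(1/m)$ uniformly in $d$. A single smooth density gives a matching lower bound for all $m$. For slices of smoothness $0<s<2$, we then prove that the minimax risk of learning $\mathcal{SI}^*$ together with a feasible $m$-slice policy from $n$ samples has order $(n\log n)^{-s/(s+2)}+m^{-d/(d-1)}$.

## 1 Introduction

Mutual information (MI) is hard to estimate in high dimension. Sliced MI (Goldfeld and Greenewald, 2021) replaces it by an average over uniformly random projections, and max-sliced MI (Tsur et al., 2023) keeps only the best projection. Fayad and Ibrahim (2023) interpolate between the two. Their measure $\mathcal{SI}^*$ optimizes the distribution of the directions, subject to a lower bound on the mean angle between them. Their Theorem 4 states an error bound $\delta(n)+U/(2\sqrt m)$ for $n$ samples and $m$ slices, where $\delta(n)$ is the error of a scalar MI estimator. Over Lipschitz balls it reads

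$$C\Big((n\log n)^{-\frac{s}{s+2}}(\log n)^{1-\frac{2}{p(s+2)}}+n^{-1/2}\Big)+\frac{U}{2\sqrt m}.\tag{1}$$

The last term is a Monte Carlo error. Optimized slices are not a Monte Carlo sample, however, so their error calls for a different analysis.

**Our contribution.** We determine how many slices and samples $\mathcal{SI}^*$ requires.

- **Sharp rate in the number of slices (Section 3.2).** We replace $m^{-1/2}$ by $m^{-d/(d-1)}$, which more than doubles the exponent in every dimension, and prove that this is optimal. This is our main result. We also prove that optimal policies exist under weaker assumptions than before.
- **Minimax convergence rate (Sections 3.3 and 4).** For $s<2$ we remove the extra logarithmic factor in (1) and prove a matching lower bound. We also show that a term $\sqrt{d/n}$ is unavoidable.
- **A correction (Section 3.1).** The estimator for which (1) was stated is inconsistent. The diversity constraint must be imposed on the slices actually used.

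## 2 Background

**Notation.** Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$, with $d_x,d_y\ge2$, and put $d=\max(d_x,d_y)$. A slice is a point $z=(\theta,\varphi)$ of $\Omega=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. A policy is a probability measure $\sigma$ on $\Omega$, with marginals $\sigma_X,\sigma_Y$. The uniform law on $\mathbb S^{k-1}$ is $\gamma_k$, and $\gamma=\gamma_{d_x}\otimes\gamma_{d_y}$. For a signed measure $\nu$ on a sphere, define the energy

$$\mathcal E(\nu)=\iint\arccos|x^\top x'|\,d\nu(x)\,d\nu(x').$$

By rotation invariance, $u_k:=\mathcal E(\gamma_k)=\int\arccos|x^\top x'|\,d\gamma_k(x')$ for every $x$. The sequence $u_k$ increases, with $u_2=\pi/4$ and $u_3=\int_0^1\arccos t\,dt=1$. (The value $\pi/4$ in Appendix A.3 of Fayad and Ibrahim is correct only for $k=2$.)

**Information theory.** We write $\mathcal I$ for MI, $H$ for entropy, and $\iota(z)=\mathcal I(\theta^\top X;\varphi^\top Y)$. The function $\iota$ is lower semicontinuous, hence Borel. Following Han et al. (2020), $\mathrm{Lip}_{s,p,k}(L)$ consists of the densities supported in $[0,1]^k$ with

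$$\|f\|_{\mathrm{Lip}}:=\|f\|_p+\sup_{t>0}\,t^{-s}\sup_{\|e\|\le 1}\|\Delta_{te}^{\lceil s\rceil}f\|_p\le L .$$

Here $\Delta^r$ is the $r$-th finite difference, and the norms are taken over $\mathbb R^k$.

## 3 Definition and Theory of Optimal Slicing with $m$ Slices

### 3.1 Definition of $\mathcal{SI}^*_m$

**Definition 1** (Optimal slicing with a budget). *Let $\Sigma=\{\sigma:\mathcal E(\sigma_X)\ge\omega_X,\ \mathcal E(\sigma_Y)\ge\omega_Y\}$ be the set of feasible policies, and let $\Sigma_m$ consist of those with at most $m$ atoms. Set*

$$\mathcal{SI}^*=\sup_{\sigma\in\Sigma}\int\iota\,d\sigma,\qquad \mathcal{SI}^*_m=\sup_{\sigma\in\Sigma_m}\int\iota\,d\sigma .$$

The first quantity is that of Fayad and Ibrahim. We assume throughout that the constraints are nontrivial and that uniform slicing is strictly feasible:

$$\omega_X,\omega_Y>0,\qquad \Gamma:=\min(u_{d_x}-\omega_X,\ u_{d_y}-\omega_Y)>0 .$$

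Their default choice $\omega_X=\omega_Y=\pi/4$ gives $\Gamma>1/5$ whenever $d_x,d_y\ge3$.

**Motivating example.** Equation (5) of Fayad and Ibrahim draws $m$ uniform points of $\Omega$, moves them by a continuous map $f$ with $f_\#\gamma\in\Sigma$, and maximizes the average estimated MI over $f$. The identity map can be altered on tiny balls so that it sends all $m$ points to any prescribed slice. Since $\Gamma>0$, the altered map is still admissible. The estimator therefore equals the supremum of the estimated MI over all slices, for every $m$.

Now take $X\sim\mathcal N(0,I)$ and $Y=X_1e_1+\mathcal N(0,I)$. Then $\iota$ is maximal only at $(\pm e_1,\pm e_1)$, and no feasible policy is supported there. Proposition 1 below gives $\mathcal{SI}^*<\max\iota$. The estimator has expected error at least $\max\iota-\mathcal{SI}^*-\delta(n)$, so the stated bound fails for it. Definition 1 instead constrains the slices that are used, as the penalty in their implementation (their Equation (6)) does.

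### 3.2 Theoretical Properties

Theorem 1 of Fayad and Ibrahim obtains an optimal policy from a bounded density and a moment condition. Neither is needed.

**Proposition 1** (Existence). *If $X$ and $Y$ each have a density and $\mathcal I(X;Y)<\infty$, then $\iota$ is continuous and $\mathcal{SI}^*$ is attained.*

*Proof.* Given in Appendix A.1. □

Our main results measure the price of a finite budget.

**Theorem 1** (Approximation by $m$ slices). *There is an absolute constant $C_0$ such that, for every pair $(X,Y)$ and every $m\ge16/\Gamma$,*

$$\Big(1-\frac{\varepsilon_m}{\Gamma}\Big)\mathcal{SI}^*\le\mathcal{SI}^*_m\le\mathcal{SI}^*,\qquad \varepsilon_m=\min\Big\{\frac8m,\ C_0\,m^{-\frac d{d-1}}\Big\}.$$

*If the $m$ slices must have equal weights, with repetitions allowed, the same holds with $11/m$ in place of $\varepsilon_m$.*

*Proof.* Given in Appendix A.2. □

There are two obstacles. The set $\Sigma$ need not be convex, and one set of $m$ atoms must serve both marginals. Stratified sampling on $\Omega$ would pay for its full dimension $d_x+d_y-2$. We instead delete atoms along directions in which both energies are nearly flat, keeping the information exactly constant.

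**Theorem 2** (Optimality of the exponent). *For all $d_x,d_y,\omega_X,\omega_Y$ as above, there are a law of $(X,Y)$ with a positive $C^\infty$ density and a constant $c>0$ such that*

$$\mathcal{SI}^*-\int\iota\,d\sigma\ge c\,m^{-\frac d{d-1}}\qquad\text{for all }m\text{ and all }\sigma\in\Sigma_m .$$

*Proof.* Given in Appendix A.3. □

In particular, this law has no finitely supported optimal policy.

### 3.3 Estimation

Fix $0<s\le2$ and $2\le p<\infty$, and let $T(t)=\frac12+\frac1\pi\arctan t$. Let $\mathcal P$ be the set of laws for which $(T(\theta^\top X),T(\varphi^\top Y))$ has a density in $\mathrm{Lip}_{s,p,2}(L)$ for every slice. The map $T$ preserves MI and allows unbounded supports.

For suitable $L$, the class $\mathcal P$ contains the class behind (1), namely the joint densities in $\mathrm{Lip}_{s,p,d_x+d_y}(L')$. Indeed, their slices have bounded support and bounded Lipschitz norm (Goldfeld and Greenewald, 2021, Appendix A.6), and $T$ is a smooth diffeomorphism.

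A procedure receives $n\ge2$ independent samples and returns a number $\widehat S$ and a policy $\widehat\sigma\in\Sigma_m$. We charge it for both:

$$\mathcal R(n,m)=\inf_{(\widehat S,\widehat\sigma)}\ \sup_{P\in\mathcal P}\ \mathbb E\Big[\,|\widehat S-\mathcal{SI}^*|+\Big(\mathcal{SI}^*-\int\iota\,d\widehat\sigma\Big)\Big].$$

**Theorem 3** (Minimax convergence rate). *There is $L_0(s,p)$ such that the following hold for $L\ge L_0$ and $m\ge16/\Gamma$.*

1. *For each $\epsilon\in(0,\frac12)$, the procedure of Section 4 has risk at most*
$$C\Big((n\log n)^{-\frac s{s+2}}+\sqrt d\,n^{-\frac12+\epsilon}+\Gamma^{-1}m^{-\frac d{d-1}}\Big),$$
*where $C$ depends only on $s,p,L,\epsilon$.*
2. *If $s<2$, then, with constants independent of $n$ and $m$,*
$$\mathcal R(n,m)\asymp(n\log n)^{-\frac s{s+2}}+m^{-\frac d{d-1}} .$$
3. *If $d_x=d_y=d$, then $\mathcal R(n,m)\ge c\sqrt\Gamma\min(1,\sqrt{d/n})$ for an absolute constant $c>0$.*

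*Both lower bounds in $n$ hold for the loss $|\widehat S-\mathcal{SI}^*|$ alone.*

*Proof.* Given in Appendix A.4. □

## 4 A Rate-Optimal Estimator for $\mathcal{SI}^*$

The policy is chosen after seeing the data, so $\iota$ must be estimated uniformly over $\Omega$. We use an entropy estimator that has both small bias and low sensitivity.

**Lemma 1.** *For $\epsilon\in(0,\frac12)$ and $n\ge n_0(\epsilon)$, there is $g_n:\{0,\dots,n\}\to\mathbb R$ with*

$$\sup_{x\in[0,1]}\big|\mathbb E\,g_n(\mathrm{Bin}(n,x))+x\log x\big|\le\frac{C_\epsilon}{n\log n},\qquad |g_n(j+1)-g_n(j)|\le C_\epsilon\, n^{\epsilon/2-1}\log n .$$

*Proof.* Given in Appendix A.4.1. □

Put $h=(n\log n)^{-1/(s+2)}$. The procedure has three steps.

1. For a slice $z$ and a shift $a\in[0,h)^2$, bin the points $(T(\theta^\top X_i),T(\varphi^\top Y_i))$ in the grid of mesh $h$ shifted by $a$. Estimate the two marginal entropies and the joint entropy by summing $g_n$ of the counts over the bins that meet $[0,1]$ or $[0,1]^2$. Average the resulting MI estimate over $a$.
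2. Do this on a product of minimal $n^{-20}$-nets of the two spheres. Extend the result by nearest points to a function $\widehat\iota$ on $\Omega$.
3. Choose $\widehat\sigma\in\Sigma_m$ maximizing $\int\widehat\iota\,d\sigma$ to within $1/n$, and return $\widehat S=\int\widehat\iota\,d\widehat\sigma$.

Only finitely many cell masses of $\sigma$ matter in the last step. The choice can therefore be made measurably from a fixed countable subset of $\Sigma_m$.

## 5 Related Work

The bound $\delta(n)+O(m^{-1/2})$ originates with Goldfeld and Greenewald (2021) for uniform slicing, and Goldfeld et al. (2022) made its dependence on dimension explicit. Tsur et al. (2023) analyze neural estimation of max-sliced MI for smooth log-densities. That is the case $\omega_X=\omega_Y=0$, in which one slice suffices. Diversity-constrained slicing is due to Nguyen et al. (2021) for Wasserstein distances, and Semenenko et al. (2025) examine the shortcomings of sliced MI and its optimized variants. We know of no earlier improvement of (1) for $\mathcal{SI}^*$, and of no lower bound for it.

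The exponent $d/(d-1)$ is familiar from sums of distances on spheres (Stolarsky, 1973; Beck, 1984), and Colasanto et al. (2026) give sharp rates for quantization in energy distance. Those results approximate one measure under a kernel of negative type. Our problem has an indefinite kernel, two coupled marginals and an arbitrary reward. Our deletion argument is a form of iterated rounding (Beck and Fiala, 1981; Bansal, 2019). The lower bound combines the hemisphere identity (Bilyk et al., 2018) with the classical bump-function argument from quadrature theory.

The scalar rate $(n\log n)^{-s/(s+2)}$ and the use of moment-matched priors with bounded $p$-th moment are due to Han et al. (2020), building on Jiao et al. (2015) and Wu and Yang (2016). Lemma 1 is a version of the low-sensitivity estimator of Acharya et al. (2017), which we derive from the series used by Zhang (2012). Part 3 of Theorem 3 uses the standard spiked covariance argument (see Cai et al., 2015).

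## 6 Concluding Remarks

In the worst case, a feasible policy within $\varepsilon$ of $\mathcal{SI}^*$ needs order $\varepsilon^{-(d-1)/d}$ slices, compared with the $\varepsilon^{-2}$ suggested by (1). In fixed dimension and for $s<2$, optimizing the policy costs nothing in the sample rate.

**Limitations.** The budget $m$ counts the slices in the returned policy, not those examined during the search. As in the original estimator, that search is a global optimization, and we make no claim about its running time. We do not treat $\Gamma\le0$, where even feasibility leads to Fejes Tóth's problem on angles between lines. At $s=2$, our bounds in $n$ differ by a factor $n^\epsilon$. The laws in our lower bounds belong to $\mathcal P$ but are not compactly supported.

## References

- Acharya, Das, Orlitsky, Suresh (2017). A unified maximum likelihood approach for optimal distribution property estimation. arXiv:1611.02960.
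- Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*.
- Beck (1984). Sums of distances between points on a sphere. *Mathematika* 31.
- Beck, Fiala (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.
- Bilyk, Dai, Matzke (2018). The Stolarsky principle and energy optimization on the sphere. *Constr. Approx.* 48.
- Cai, Ma, Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161.
- Colasanto, Focardi, Fornasier, Mattesini (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
- Ditzian, Totik (1987). *Moduli of Smoothness*. Springer.
- Fayad, Ibrahim (2023). On slicing optimality for mutual information. *NeurIPS*.
- Goldfeld, Greenewald (2021). Sliced mutual information: a scalable measure of statistical dependence. *NeurIPS*.
- Goldfeld, Greenewald, Nuradha, Reeves (2022). $k$-sliced mutual information: a quantitative study of scalability with dimension. *NeurIPS*.
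- Groemer (1996). *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge.
- Han, Jiao, Weissman, Wu (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48; arXiv:1711.02141.
- Jiao, Venkat, Han, Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Nguyen, Ho, Pham, Bui (2021). Distributional sliced-Wasserstein and applications to generative modeling. *ICLR*.
- Semenenko, Butakov, Frolov, Oseledets (2025). Curse of slicing. arXiv:2506.04053.
- Stolarsky (1973). Sums of distances between points on a sphere II. *Proc. AMS* 41.
- Tsur, Goldfeld, Greenewald (2023). Max-sliced mutual information. *NeurIPS*.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Zhang (2012). Entropy estimation in Turing's perspective. *Neural Comput.* 24.

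## A Proofs and Technical Details

We record one identity for repeated use. On $\mathbb S^{k-1}$, define

$$\mathcal G(\nu)=\iint\arccos(x^\top x')\,d\nu\,d\nu,\qquad \Lambda\nu(u)=\int\operatorname{sgn}(u^\top x)\,d\nu(x).$$

A uniformly random hyperplane separates $x$ from $x'$ with probability $\arccos(x^\top x')/\pi$. With norms in $L^2(\gamma_k)$, this gives

$$\arccos(x^\top x')=\tfrac\pi4\|\Lambda\delta_x-\Lambda\delta_{x'}\|^2,\qquad \mathcal G(\nu)=-\tfrac\pi2\|\Lambda\nu\|^2\ \text{ if }\nu\text{ has total mass }0.\tag{2}$$

For positive measures, $\mathcal G\ge\mathcal E$. For any signed measure whose support has only nonnegative inner products, $\mathcal G=\mathcal E$. We also write $\psi(x)=x\log x-x+1$.

### A.1 Proof of Proposition 1

Let $Q=P_X\otimes P_Y$, $\ell=dP_{X,Y}/dQ$ and $\Phi(x)=x\log x$. For $f\ge0$, put $J_z(f)=\mathbb E_Q\Phi(\mathbb E_Q[f\mid\theta^\top X,\varphi^\top Y])$. Then $\iota(z)=J_z(\ell)$.

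Suppose that $f\le M$, and let $q_z,f_z$ be the densities of the slices of $Q$ and $fQ$. Both are $L^1$-continuous in $z$, because rotations act continuously on $L^1$ and marginalization is a contraction. The integrand of $J_z(f)=\int q_z\Phi(f_z/q_z)$ is bounded in absolute value by $C_Mq_z$. Generalized dominated convergence along almost everywhere convergent subsequences shows that $J_z(f)$ is continuous in $z$.

Now take $f=\min(\ell,M)$ and $t=\mathbb E_Q(\ell-f)$. We may assume $t>0$. For $x,y\ge0$, superadditivity and convexity give

$$0\le\Phi(x+y)-\Phi(x)-\Phi(y)\le-x\log(1-t)-y\log t .$$

Together with Jensen's inequality, this yields

$$\Phi(t)\le J_z(\ell)-J_z(f)\le\mathbb E_Q\Phi(\ell-f)-\Phi(1-t)-\Phi(t).$$

Both bounds are independent of $z$. They vanish as $M\to\infty$, since $\mathbb E_Q\Phi(\ell)<\infty$. Hence $\iota$ is continuous. The set $\Sigma$ is nonempty and weakly compact, so the supremum is attained. ∎

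### A.2 Proof of Theorem 1

For slices $z_i=(\theta_i,\varphi_i)$, not necessarily distinct, define the quadratic forms $\mathcal E_X(v)=\mathcal E(\sum v_i\delta_{\theta_i})$ and $\mathcal E_Y(v)=\mathcal E(\sum v_i\delta_{\varphi_i})$. For real $K>0$, put

$$D_K=32\cdot2205\,K^{-1/(d-1)},\qquad\kappa_K=\min\{5\pi/4,\ 8D_K\}.$$

**Lemma 2** (A nearly flat direction). *Given $K\ge5$ slices, let $\mathcal V\subset\{v\in\mathbb R^K:\sum v_i=0\}$ be a subspace of dimension at least $K-4$. Then some unit vector $v\in\mathcal V$ satisfies $\mathcal E_X(v)\ge-\kappa_K$ and $\mathcal E_Y(v)\ge-\kappa_K$.*

*Proof.* Some unit vector of $\mathcal V$ is supported on five coordinates. Its positive and negative parts each have mass at most $\sqrt5/2$, so both energies are at least $-2\cdot\frac\pi2\cdot\frac54=-\frac{5\pi}4$. This proves the lemma when $D:=D_K>\pi/2$. It remains to achieve the bound $-8D$ when $D\le\pi/2$.

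**Step 1: Partitions.** For $r\le\pi/2$ and $k\ge2$, the sphere $\mathbb S^{k-1}$ splits into at most $(32/r)^{k-1}$ cells of geodesic diameter at most $r$. To see this, take the Voronoi cells of a maximal set that is $(r/\pi)$-separated in Euclidean distance. Comparing volumes in a spherical shell bounds their number by $2k(1+2\pi/r)^{k-1}\le(4+8\pi/r)^{k-1}\le(32/r)^{k-1}$.

**Step 2: Localization.** Take $r=\pi/2$ on both spheres. This splits $\Omega$ into at most $441^{d-1}$ product cells, so one of them contains $K'\ge K/441^{d-1}$ of the slices. Keep only these coordinates. On them all $\theta_i^\top\theta_j$ and $\varphi_i^\top\varphi_j$ are nonnegative, so $\mathcal E=\mathcal G$.

**Step 3: Balancing each marginal.** Now partition each sphere with $r=D$. Each has at most $N=(32/D)^{d-1}=K/2205^{d-1}$ cells. We have $N\ge20$ and $K'\ge5N$. Let $\mathcal W$ consist of the vectors in $\mathcal V$ that are supported on the kept coordinates and sum to zero over every $\theta$-cell and every $\varphi$-cell. Then

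$$\dim\mathcal W\ge K'-2N-4\ge K'/2 .$$

Fix a point in each cell, and let $\bar\theta_i$ be the point of the cell containing $\theta_i$. For $v\in\mathcal W$ we have $\sum v_i\delta_{\bar\theta_i}=0$, so (2) gives

$$-\mathcal E_X(v)=\tfrac\pi2\Big\|\sum_iv_i\big(\Lambda\delta_{\theta_i}-\Lambda\delta_{\bar\theta_i}\big)\Big\|^2 .$$

The right side is a positive semidefinite form on $\mathbb R^{K'}$ whose diagonal entries are at most $2D$. The same holds for $Y$. The sum of the two forms has trace at most $4DK'$, and so does its restriction to $\mathcal W$. Some unit $v\in\mathcal W$ therefore has $-\mathcal E_X(v)-\mathcal E_Y(v)\le8D$. Both summands are nonnegative. □

**Lemma 3** (Sparsification). *Let $m\ge8$, let $r:\Omega\to\mathbb R$ be any function, and let $\sigma$ be a finitely supported policy. There is a policy with at most $m$ atoms and the same integral of $r$, each of whose marginal energies is at least that of $\sigma$ minus $2\kappa_{m/2}/m$.*

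*Proof.* Split atoms until all weights $w_i$ are at most $2/m$. Call $i$ free if $0<w_i<2/m$. Put $\kappa=\kappa_{m/2}$ and

$$F_X(w)=\mathcal E_X(w)+\kappa\|w\|^2,\qquad F_Y(w)=\mathcal E_Y(w)+\kappa\|w\|^2 .$$

Suppose that $K>m/2$ coordinates are free. Apply Lemma 2 to them, with $\mathcal V$ the space of vectors orthogonal to $\mathbf 1$, $(r(z_i))_i$, $\nabla F_X(w)$ and $\nabla F_Y(w)$. Since $\kappa_K\le\kappa$, the resulting $v$ satisfies

$$F_X(w+tv)=F_X(w)+t^2\big(\mathcal E_X(v)+\kappa\big)\ge F_X(w),$$

and likewise for $F_Y$. The total mass and the integral of $r$ do not depend on $t$. Increase $t$ until a free weight reaches $0$ or $2/m$, and repeat.

The process ends with at most $m/2$ free weights. At most $m/2$ weights equal $2/m$, so at most $m$ atoms remain. Neither $F_X$ nor $F_Y$ has decreased, and the final weights satisfy $\|w\|^2\le2/m$. □

*Proof of the theorem.* Choose $C_0$ so that $2\kappa_{m/2}/m\le\varepsilon_m$. Let $t=\varepsilon_m/\Gamma\le\frac12$, and note that $m\ge8$. Given $\sigma\in\Sigma$, put $\sigma'=(1-t)\sigma+t\gamma$. The potential of the uniform law is constant, so

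$$\mathcal E(\sigma'_X)=(1-t)^2\mathcal E(\sigma_X)+(2t-t^2)u_{d_x}\ge\omega_X+(2t-t^2)\Gamma>\omega_X+\varepsilon_m .$$

The same holds for $Y$. Let $r=\min(\iota,M)$. Along empirical measures of $\sigma'$, both energies and the integral of $r$ converge almost surely. Lemma 3 eventually turns these empirical measures into members of $\Sigma_m$. Hence $\mathcal{SI}^*_m\ge\int r\,d\sigma'\ge(1-t)\int r\,d\sigma$. Let $M\to\infty$ and take the supremum over $\sigma$.

For equal weights, run the proof of Lemma 3 with cap $1/m$ and $\kappa=5\pi/4$ until at most four weights are free. Their total is $j/m$ for an integer $j$. Give weight $1/m$ to the $j$ free atoms with the largest $r$, and weight zero to the other free atoms. This does not lower the integral of $r$. It moves mass at most $2/m$, so it changes each energy by at most $2\pi/m$. The total energy loss is at most $13\pi/(4m)<11/m$. Conclude as before with $t=11/(\Gamma m)<1$. ∎

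### A.3 Proof of Theorem 2

By symmetry, assume $d_x=d$. We first design a reward that forces the policy to spread out, and then realize it as a mutual information.

**Step 1: The target marginal.** We have $u_d\le\frac\pi2(1-\frac1d)$. For $d=2,3$ this follows from the values in Section 2. For $d\ge4$,

$$\tfrac\pi2-u_d\ge\int|x_1|\,d\gamma_d\ge\sqrt{2/(\pi d)}\ge\tfrac\pi{2d}.$$

Consider the probability measures with a smooth density compactly supported in the open positive orthant of the sphere. They form a convex set. Their energies come arbitrarily close to $0$, and, by concentrating near the $d$ basis vectors, to $\frac\pi2(1-\frac1d)$. One of them, $\mu^*$, therefore satisfies $\mathcal E(\mu^*)=\mathcal G(\mu^*)=\omega_X$.

**Step 2: The reward.** The function $y(\theta)=\int\arcsin(\theta^\top x)\,d\mu^*(x)$ is odd, and it is smooth because $\mu^*$ has a smooth density. It is at least some $y_0>0$ on the support of $\mu^*$. Take a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-y_0,y_0)$. Set

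$$r=1+\chi(y)\,|y| .$$

Then $r$ is smooth, even and positive. Moreover $r\le1+|y|$ everywhere, and $r=1+y$ on the support of $\mu^*$.

Let $\mu$ be a probability measure with at most $m$ atoms and $\mathcal E(\mu)\ge\omega_X$. Replacing atoms by their antipodes changes neither $\mathcal E(\mu)$ nor $\int r\,d\mu$, so assume $y\ge0$ at every atom. Put $\nu=\mu-\mu^*$. Since $\mathcal G(\mu)\ge\mathcal E(\mu)\ge\mathcal G(\mu^*)$, (2) gives

$$\int r\,d\mu^*-\int r\,d\mu\ \ge-\int y\,d\nu=\tfrac12\big(\mathcal G(\mu)-\mathcal G(\mu^*)-\mathcal G(\nu)\big)\ \ge\ \tfrac\pi4\|\Lambda\nu\|^2.\tag{3}$$

**Step 3: A discrepancy bound.** Constants in this step depend only on $d$ and $\mu^*$. The density of $\mu^*$ is bounded below on some cap. That cap contains $3m$ disjoint caps of radius $h=cm^{-1/(d-1)}$. At least $m$ of these contain no atom of $\mu$ and no antipode of an atom. Let $\zeta_0$ be the sum of rescaled copies of a fixed smooth bump with values in $[0,1]$, one on each of $m$ such caps. Put $\zeta(x)=\zeta_0(x)-\zeta_0(-x)$. With $\Delta_{\mathbb S}$ the spherical Laplacian,

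$$\int\zeta\,d\mu=0,\qquad\int\zeta\,d\mu^*\ge c,\qquad\|\zeta\|\le1,\qquad\|\Delta_{\mathbb S}^d\zeta\|\le Ch^{-2d}.$$

Write $\zeta=\sum_{\ell\text{ odd}}\zeta^{(\ell)}$ in spherical harmonics. Hölder's inequality gives

$$\sum_\ell\ell^d\|\zeta^{(\ell)}\|^2\le\Big(\sum_\ell\|\zeta^{(\ell)}\|^2\Big)^{3/4}\Big(\sum_\ell\ell^{4d}\|\zeta^{(\ell)}\|^2\Big)^{1/4}\le Ch^{-d}.$$

By the Funk–Hecke formula (Groemer, 1996, Section 3.4), the operator $\xi\mapsto\Lambda(\xi\gamma_d)$ multiplies harmonics of degree $\ell=2j+1$ by

$$(-1)^j\int|x_1|\,d\gamma_d\ \prod_{i=1}^j\frac{2i-1}{d+2i-1}.$$

This has modulus at least $c\,\ell^{-d/2}$. Thus $\zeta=\Lambda(\xi\gamma_d)$ for some $\xi$ with $\|\xi\|^2\le Ch^{-d}$. The identity holds pointwise, because both sides are continuous. By Fubini's theorem,

$$c\le\Big|\int\zeta\,d\nu\Big|=\Big|\int\xi\,\Lambda\nu\,d\gamma_d\Big|\le Ch^{-d/2}\|\Lambda\nu\| .$$

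The gap in (3) is therefore at least a constant times $h^d$, that is, at least $c\,m^{-d/(d-1)}$.

**Step 4: Realizing the reward.** Let $p_k(x)\propto(1+\|x\|^2)^{-(k+9)/2}$ be the Student density on $\mathbb R^k$. All its one-dimensional projections have density $p_1$. Fix a nonzero real even Schwartz function $w$ on $\mathbb R$ whose Fourier transform is supported in $\{1\le|t|\le2\}$.

For a smooth even real function $a$ on a sphere, define $q_a$ by

$$\widehat q_a(\xi)=a(\xi/\|\xi\|)\,\widehat w(\|\xi\|).$$

Then $q_a$ is a real Schwartz function with integral zero. By the Fourier slice theorem, its projection on the direction $\theta$ is $a(\theta)w$. Also, $q_a\to0$ in Schwartz space when $a\to0$ in $C^\infty$. Let $q_1$ denote this construction on $\mathbb R^{d_y}$ with the constant function $1$. For small $a$,

$$p_{d_x}(x)\,p_{d_y}(x')+q_a(x)\,q_1(x')$$

is a positive smooth density. Its slice at $(\theta,\varphi)$ is

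$$p_1\otimes p_1+a(\theta)\,w\otimes w,\tag{4}$$

and both marginals of (4) equal $p_1$. Hence $\iota(\theta,\varphi)=F(a(\theta))$, where

$$F(t)=\iint\psi\Big(1+t\,\frac{w(u)w(v)}{p_1(u)p_1(v)}\Big)p_1(u)p_1(v)\,du\,dv .$$

Since $w/p_1$ is bounded, $F$ is analytic near $0$, with $F(t)=c_wt^2+O(t^3)$ and $c_w>0$. So $F=F_0^2$ for an analytic $F_0$ with $F_0(0)=0$ and $F_0'(0)>0$.

Take $a=F_0^{-1}(\tau\sqrt r)$, which tends to $0$ in $C^\infty$ as $\tau\to0$. For a small fixed $\tau>0$ we get a valid density with $|a|\le1$ and $\iota(\theta,\varphi)=\tau^2r(\theta)$ exactly. The policy $\mu^*\otimes\gamma_{d_y}$ is feasible, so Steps 2 and 3, applied to $\mu=\sigma_X$, complete the proof. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Proof of Lemma 1

Let $k=\lfloor n/2\rfloor$, $b=(\log n)/k$ and $K=\lfloor\frac\epsilon4\log n\rfloor$, so that $6^K\le n^{\epsilon/2}$. Write

$$-x\log x=\sum_{j=1}^k\frac{x(1-x)^j}j+(1-x)^kR(x),\qquad R(x)=x\sum_{i\ge1}\frac{(1-x)^i}{k+i}.$$

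The function $R$ is continuous on $[0,1]$, with $0\le R\le1/k$. Termwise differentiation gives $|R''(x)|\le3/x$.

We use the weighted Jackson inequality (Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1). It states that a function $f\in C[-1,1]\cap C^2(-1,1)$ is uniformly within $CK^{-2}\sup_t(1-t^2)|f''(t)|$ of a polynomial of degree $K$. After rescaling, some $Q(x)=\sum_{l=0}^Kq_l(x/b)^l$ satisfies

$$|Q-R|\le Cb/K^2\le C_\epsilon/(n\log n)\quad\text{on }[0,b].$$

In particular $|Q|\le Cb$ there. The $j$-th shifted Chebyshev polynomial has absolute coefficient sum at most $6^j$, so $\sum|q_l|\le Cb\,6^K$. For $x>b$, the inequality $K\le kb$ gives

$$(1-x)^k|Q(x)-R(x)|\le Cb\,6^K(x/b)^Ke^{-kx}\le Cb\,6^K/n .$$

Replacing $R$ by $Q$ thus yields a polynomial of degree at most $n$ within $C_\epsilon/(n\log n)$ of $-x\log x$ on $[0,1]$. Let $g_n$ be its unbiased estimator. It is obtained by replacing $x^l(1-x)^j$ with $(N)_l(n-N)_j/(n)_{l+j}$, where $N$ is the count and $(\cdot)_l$ is the falling factorial.

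It remains to bound the increments. The estimator of $(x/b)^l(1-x)^k$ is nonnegative and at most

$$\Big(\frac{3N}{nb}\Big)^le^{-kN/n}\le\Big(\frac{3l}{ekb}\Big)^l\le1 .$$

So the part of $g_n$ coming from $Q$ is bounded by $Cb\,6^K\le Cn^{\epsilon/2-1}\log n$.

The other part vanishes at $N=0$. For $N\ge1$ it equals $NA(N)/n$, where

$$A(N)=\sum_{j\le k}\frac{a_j(N)}j\le1+\log n,\qquad a_j(N)=\frac{(n-N)_j}{(n-1)_j}\in[0,1].$$

For $1\le N<n$ we have $a_j(N)-a_j(N+1)=ja_j(N)/(n-N)$ and $\sum_{j=1}^{n-1}a_j(N)=(n-N)/N$. Hence $0\le A(N)-A(N+1)\le1/N$, and the increments of this part are at most $(1+\log n)/n$ in absolute value. ∎

#### A.4.2 The upper bound

Entropies on $[0,1]$ are nonpositive, and $-H(f)\le\log\|f\|_2^2$. Thus $\iota\le2\log L$ on $\mathcal P$, and we may assume that $n$ is large.

**Step 1: Binning.** We use Lemma 2 of Han et al. (2020). It states that if $f\in\mathrm{Lip}_{s,p,k}(L)$ with $0<s\le2\le p<\infty$, and $f_h$ is the convolution of $f$ with the uniform density on $[-h/2,h/2]^k$, then $|H(f_h)-H(f)|\le Ch^s$ for $h\le h_0$. Here $C$ and $h_0$ depend only on $s,p,k,L$.

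The entropy of the binned variable, averaged over grid shifts, is exactly $H(f_h)-k\log h$. Marginals of densities in $\mathrm{Lip}_{s,p,2}(L)$ lie in $\mathrm{Lip}_{s,p,1}(L)$ by Hölder's inequality. So the shift-averaged MI $\iota_h(z)$ of the binned slice satisfies $\|\iota_h-\iota\|_\infty\le Ch^s$.

**Step 2: The net.** For every unit vector $e$, Cauchy–Schwarz gives $\Pr(|e^\top X|>t)\le Lt^{-1/2}$. If $\|\theta-\theta'\|\le\delta=n^{-20}$, taking $t=\delta^{-1/2}$ yields

$$\mathbb E|T(\theta^\top X)-T(\theta'^\top X)|\le(1+L)\,\delta^{1/4}.$$

The same holds for $Y$. Averaged over shifts, a slice and its nearest net point therefore place a sample in different bins with probability at most $C\delta^{1/4}/h\le Cn^{-4}$. By Fano's and Jensen's inequalities, their values of $\iota_h$ differ by at most $C/n$.

**Step 3: Concentration.** There are $O(h^{-2})$ bins. By Lemma 1, at each net point

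$$|\mathbb E\widehat\iota-\iota_h|\le Ch^{-2}/(n\log n)=Ch^s,$$

and changing one sample changes $\widehat\iota$ by at most $Cn^{\epsilon/2-1}\log n$. The net has at most $(3n^{20})^{2d}$ points. McDiarmid's inequality and a union bound give

$$\mathbb E\|\widehat\iota-\iota\|_\infty\le C\big(h^s+\sqrt d\,n^{\epsilon-1/2}\big).$$

By the choice of $\widehat\sigma$, the loss is at most $2(\mathcal{SI}^*-\mathcal{SI}^*_m)+5\|\widehat\iota-\iota\|_\infty+2/n$. Theorem 1 now proves Part 1. Choosing $\epsilon<\frac12-\frac s{s+2}$ gives the upper bound in Part 2. ∎

#### A.4.3 The lower bounds

For a function $q$ on $\mathbb R^2$, let $\|q\|_{[j]}=\sum_{|\beta|\le j}\|(1+\|t\|^2)^4\partial^\beta q\|_p$. Let $q^T$ be the density of the image of $q(t)\,dt$ under $T\times T$.

**Lemma 4.** *If $0<h\le1$ and $\|q\|_{[j]}\le Mh^{s-j}$ for $j=0,1,2$, then $\|q^T\|_{\mathrm{Lip}}\le C_{s,p}M$.*

*Proof.* We have $q^T(T(t_1),T(t_2))=\pi^2(1+t_1^2)(1+t_2^2)\,q(t)$, and differentiation in the new variables acts as $\pi(1+t_i^2)\partial_{t_i}$. Thus $\|q^T\|_{W^{j,p}(\mathbb R^2)}\le C\|q\|_{[j]}$ for $j\le2$. This holds first for compactly supported $q$, and then in general by density. With $r=\lceil s\rceil$, it follows that

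$$\|\Delta^r_{te}q^T\|_p\le CM\min(h^s,t^rh^{s-r})\le CMt^s.\qquad\square$$

Applied to (4) with $h=1$, Lemma 4 shows that the law of Theorem 2 lies in $\mathcal P$ for $L\ge L_0$. Hence $\mathcal R(n,m)\ge c\,m^{-d/(d-1)}$. For the term in $n$ we need two priors.

**Lemma 5.** *For each integer $K\ge1$ there are random variables $A^0,A^1\in[0,CK^2]$ with mean $1$ and equal moments up to order $K$, such that $\mathbb E(A^i)^p\le C$ and $|\mathbb E\psi(A^0)-\mathbb E\psi(A^1)|\ge c$. The constants depend only on $p$.*

*Proof.* Let $k=\lceil p\rceil+1$ and $y_l=l/(2k)$ for $1\le l\le k$. On the nodes $\mathcal X=\{0,y_1,\dots,y_k,1^2,\dots,K^2\}$, define the divided-difference weights

$$v(x)=(K!)^2\Big/\prod_{x'\in\mathcal X\setminus\{x\}}(x-x').$$

They annihilate polynomials of degree at most $K$. At $0$ and at each $y_l$ we have $|v|\asymp1$, because $\prod_j(1-x/j^2)$ is bounded below for $x\le\frac12$. For $1\le j\le K$,

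$$\prod_{0\le i\le K,\ i\ne j}|j^2-i^2|=\tfrac12(K-j)!\,(K+j)!\ge\tfrac12(K!)^2,$$

so $|v(j^2)|\le Cj^{-2k}$. The positive and negative parts of $v$ therefore have a common mass and a common first moment, both of order $1$, and bounded $p$-th moments.

Next use $x\log x=\int_0^\infty\big(\frac x{1+t}-1+\frac t{x+t}\big)dt$. The divided difference of $x\mapsto1/(x+t)$ is $\pm\prod_{x\in\mathcal X}(x+t)^{-1}$, so

$$\Big|\sum_xv(x)\,x\log x\Big|=\int_0^\infty\frac{dt}{\prod_l(y_l+t)\prod_{j=1}^K(1+t/j^2)}\ge c .$$

Normalize the two parts to probability laws, and rescale them to have mean $1$. □

*Proof of the lower bound in $n$ in Part 2.*

**Step 1: The laws.** Let $K=\lceil4\log n\rceil$, $1/h=\lceil C_1(n\log n)^{1/(s+2)}\rceil$ and $\eta=h^s$, where $C_1$ is a large constant. Let $f$ be a smooth density supported in $[-1,3]$ that equals $\sqrt\eta$ on $[0,1]$ and has $C^2$ norm bounded uniformly in $n$.

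Fix $b\in C_c^\infty((0,1)^2)$ with $0\le b\le1$ and $b=1$ on a set of area $1-\tau$. Put $\psi_b(x)=\int_{[0,1]^2}\psi(1+(x-1)b)$. Convexity gives $(1-\tau)\psi\le\psi_b\le\psi$, and $\psi(x)\le(x-1)^2$. For small $\tau=\tau(p)$, the numbers $\beta_i=\mathbb E\psi_b(A^i)$ are therefore bounded and satisfy $|\beta_0-\beta_1|\ge c/2$.

Divide $[0,1]^2$ into $h^{-2}$ squares, and let $b_j$ be $b$ rescaled to square $j$. Under prior $i$, draw independent copies $A_j$ of $A^i$ and set

$$q=\eta\sum_j(A_j-1)b_j,\qquad Z=1+\int q .$$

Let $(U,V)$ have density $(f\otimes f+q)/Z$. Form $X$ and $Y$ by appending independent standard Gaussian coordinates to $U$ and $V$.

The $A_j$ are $O(\log^2n)$, and there are polynomially many of them. By Chebyshev's inequality, with prior probability $1-o(1)$,

$$h^2\sum_j|A_j-1|^p\le C,\qquad h^2\sum_j\psi_b(A_j)=\beta_i+o(1).$$

We work on this event. There $Z=1+O(\eta)$, $\|q\|_2=O(\eta)$ and $\|q\|_{W^{j,p}}\le Ch^{s-j}$ for $j\le2$.

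In the first variable, slicing applies the kernel $k_u=\mathcal N(\theta_1u,1-\theta_1^2)$, and similarly in the second. If $\theta_1^2\ge\frac12$, this is a bounded dilation followed by a Gaussian convolution of variance at most $\frac12$. Otherwise the kernel is uniformly Schwartz for $u\in[-1,3]$. In both cases, slicing maps $W^{j,p}$ functions supported in $[-1,3]^2$ boundedly into the norm $\|\cdot\|_{[j]}$, uniformly in the slice. Apply Lemma 4 to the image of $f\otimes f$ at scale $1$ and to the image of $q$ at scale $h$. It shows that the law lies in $\mathcal P$ for $L\ge L_0(s,p)$.

**Step 2: The value of $\mathcal{SI}^*$.** Direct calculation gives

$$\mathrm{KL}(P_{U,V}\|f\otimes f)=Z^{-1}\Big(\eta h^2\sum_j\psi_b(A_j)-\psi(Z)\Big)=\eta\,(\beta_i+o(1)).$$

Each marginal has $\chi^2$-divergence from $f$ at most $Z^{-2}\eta^{-1/2}\|q\|_2^2=O(\eta^{3/2})$. Subtracting the two marginal KL divergences gives $\mathcal I(U;V)=\eta(\beta_i+o(1))$. By data processing, $\iota\le\mathcal I(U;V)$, with equality at $(\pm e_1,\pm e_1)$.

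Let $B_\delta=\{z:\theta_1^2,\varphi_1^2\ge1-\delta\}$. Suppose that $\theta_1^2<1-\delta$, and put $\bar k=\int k_uf(u)\,du$. Jensen's inequality gives $\int k_u^2/\bar k\le e^{16/\delta}$ for $u\in[0,1]$. By Cauchy–Schwarz,

$$\iota(z)\le\mathcal I(\theta^\top X;V)\le\chi^2\big(P_{\theta^\top X,V}\,\|\,\bar k\otimes f\big)\le Z^{-2}e^{16/\delta}\eta^{-1/2}\|q\|_2^2 .$$

By symmetry, $\iota\le C_\delta\eta^{3/2}$ everywhere outside $B_\delta$. With $\alpha_\delta=\sup_{\sigma\in\Sigma}\sigma(B_\delta)$, we obtain

$$\alpha_0\,\mathcal I(U;V)\le\mathcal{SI}^*\le\alpha_\delta\,\mathcal I(U;V)+C_\delta\eta^{3/2}.$$

Weak compactness of $\Sigma$ and the portmanteau theorem give $\alpha_\delta\downarrow\alpha_0$ as $\delta\downarrow0$. Also $\alpha_0>0$: the policy $(1-t)\gamma+t\delta_{(e_1,e_1)}$ has energies $(1-t^2)u_{d_x}$ and $(1-t^2)u_{d_y}$, so it is feasible for $t=\sqrt{2\Gamma/\pi}$. Hence $\mathcal{SI}^*=\alpha_0\eta(\beta_i+o(1))$, and the two priors separate $\mathcal{SI}^*$ by order $\eta$.

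**Step 3: Indistinguishability.** Consider a Poisson process of intensity $4n(f\otimes f+q)$. With probability $1-o(1)$ it supplies $n$ independent samples of $(U,V)$, and hence of $(X,Y)$. It is the superposition of a fixed process and, in each square $j$, a $\mathrm{Poi}(\lambda A_j)$ number of points from a fixed density, where $\lambda=4n\eta h^2\int b$.

For large $C_1$ we have $\lambda A_j\le M:=K/(4e)$. Expand the Poisson probabilities in power series and use the matching moments. The total variation distance between the two mixtures is then at most

$$h^{-2}\sum_{l>K}\frac{(2M)^l}{l!}\le h^{-2}2^{-K}=o(1).$$

An estimator whose worst-case error is a sufficiently small multiple of $\eta$ would distinguish the priors, by Markov's inequality. The error is therefore at least $c\eta\asymp(n\log n)^{-s/(s+2)}$ for large $n$. Monotonicity of the minimax risk extends this to all $n\ge2$. ∎

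*Proof of Part 3.* Let $X=G+G'$ and $Y=G-G'$, where $G\sim\mathcal N(0,2(I+\tau vv^\top))$ and $G'\sim\mathcal N(0,I)$ are independent, $\|v\|=1$ and $0\le\tau\le\frac12$. The slices are centered Gaussians with covariance eigenvalues bounded above and below by absolute constants. By Lemma 4, these laws lie in $\mathcal P$.

For $\tau=0$, the correlation of a slice is $\theta^\top\varphi/3$, so the uniform policy on the diagonal $\theta=\varphi$ is optimal. For $\tau>0$, the correlation on the diagonal is

$$\frac{1+2\tau(\theta^\top v)^2}{3+2\tau(\theta^\top v)^2}\ge\frac13 .$$

Mixing the diagonal policy with mass $\sqrt{2\Gamma/\pi}$ at $(v,v)$ keeps it feasible. So $\mathcal{SI}^*$ exceeds its value at $\tau=0$ by at least $c\sqrt\Gamma\,\tau$.

Take $\tau=\frac12\min(1,\sqrt{d/n})$ and draw $v$ uniformly. Let $v'$ be an independent copy of $v$. The $n$-sample mixture and the law with $\tau=0$ satisfy

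$$1+\chi^2=\mathbb E\big(1-\tau^2(v^\top v')^2\big)^{-n/2}\le\mathbb E\,e^{n\tau^2(v^\top v')^2}\le(1-2n\tau^2/d)^{-1/2}\le\sqrt2 .$$

Here we used that the even moments of $v^\top v'$ are at most those of $\mathcal N(0,1/d)$. Le Cam's testing bound finishes the proof. ∎
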